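# Optimal Sample Complexity for Stochastic Nash Equilibrium Problems via the Nikaido–Isoda Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic Nash equilibrium problems with smooth, player-convex costs and compact convex strategy sets. Marrinan, Shanbhag, and Yousefian compute an $\varepsilon$-stationary point of the regularized Nikaido–Isoda value function with $O(\varepsilon^{-4})$ samples. Under the same assumptions, we give a scheme whose rate adapts to the game. It always needs $O(\varepsilon^{-4})$ samples in expectation, and $o(\varepsilon^{-4})$ whenever every stationary point is an equilibrium. If the von Heusinger–Kanzow regularity condition holds with order $p\ge2$, it needs $\tilde O(\varepsilon^{-4+4/p})$ samples for stationarity and $\tilde O(\varepsilon^{-2p+2})$ for an equilibrium residual of $\varepsilon$. Lower bounds for randomized methods show that these dimension-free rates are optimal up to logarithmic factors, even for two players.

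## 1. Introduction

Many models in operations research and economics involve competing agents whose costs are observed only through samples. In the stochastic Nash equilibrium problem, player $\nu\in\{1,\dots,N\}$ takes the rival decisions $x^{-\nu}$ as given and solves
$$\min_{x^\nu\in\mathcal X^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\triangleq\mathbb E\big[\tilde\theta_\nu(x^\nu,x^{-\nu},\xi)\big].$$
A point of $\mathcal X\triangleq\prod_\nu\mathcal X^\nu\subset\mathbb R^n$ is a Nash equilibrium if it solves all $N$ problems. For $\alpha>0$, the regularized Nikaido–Isoda (NI) value function [1, 2] is
$$V(x)\triangleq\max_{y\in\mathcal X}\sum_{\nu=1}^N\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\tfrac\alpha2\|x^\nu-y^\nu\|^2\Big].$$
Its maximizer $y(x)$ is the proximal best response, and $d(x)\triangleq x-y(x)$ is the *equilibrium residual*. For player-convex costs, $V\ge0$ on $\mathcal X$, and the equilibria are exactly the zeros of $V$, or equivalently of $d$ [2].

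The function $V$ is generally nonconvex. Von Heusinger and Kanzow [2] relate its stationary points to equilibria through
$$R(x)\triangleq\Big\langle\sum_{\nu=1}^N\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(y^\nu(x),x^{-\nu})\big],\ d(x)\Big\rangle .$$
A point with $R(x)>0$ cannot be stationary. We call the game *regular* if $R(x)>0$ whenever $d(x)\neq0$. We call it *regular of order $p\ge2$* if, for some $\mu\in(0,1]$,
$$R(x)\ge\mu\|d(x)\|^p\qquad\text{for all }x\in\mathcal X.\tag{1.1}$$

### 1.1. Prior research

We review four related lines of work.

(i) *Minimization of the NI function.* The closest work is that of Marrinan, Shanbhag, and Yousefian [3]. Their inexact projected gradient scheme finds an $\varepsilon$-stationary point of $V$ with $O(\varepsilon^{-2})$ outer steps and $O(\varepsilon^{-4})$ samples. They use the sign of $R$ to identify a stationary point as an equilibrium, but it plays no part in their rate.

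(ii) *Relaxation and consensus schemes.* Relaxation methods move along $-d(x)$ [4, 5]. Consensus optimization adds the gradient of a merit function to gradient play [6, 7]. Chao and Etesami [8] mix player gradients with the gradient of a gap function. For unconstrained games with exact gradients, they obtain linear convergence under an inequality akin to (1.1) with $p=2$.

(iii) *Rates under additional structure.* Monotone games admit a residual of $\varepsilon$ after $\tilde O(\varepsilon^{-2})$ samples [9], and several non-monotone classes are treated in [10]. For minimization under $\|\nabla f\|^a\ge c(f-f^*)$ with $a\in[1,2]$, stochastic gradient descent (SGD) attains $f-f^*\le\varepsilon$ with $O(\varepsilon^{-(4-a)/a})$ samples [11, 12].

(iv) *Lower bounds.* The exponent four is optimal for smooth stochastic minimization [13] and for nonconvex–strongly-concave minimax problems [14]. These results do not settle the NI problem, because a method may exploit the game that generates $V$.

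### 1.2. Motivation, contributions, and outline

In a regular game, $-d(x)$ is a descent direction for $V$. It can be much longer than $\nabla V(x)$, and is then easier to detect in noise. We use the two directions together.

> **Contributions.** Let $G$ be the stationarity residual of [3].
>
> **(I)** Under the assumptions of [3], and for every $\alpha>0$, our scheme uses $O(B)$ samples in expectation and returns $x$ with
> $$\mathbb E\|G(x)\|^2\le C\varrho_B/\sqrt B,\qquad\mathbb E\|d(x)\|\le C\varrho_B .$$
> The bound in [3] is $\mathbb E\|G(x)\|^2\le C/\sqrt B$. The game-dependent factor $\varrho_B$ is always bounded, and it tends to zero exactly when all stationary points are equilibria. The scheme does not need to know it.
>
> **(II)** Under (1.1), we obtain the exponents in the last row of the table below.
>
> **(III)** We prove matching lower bounds, up to logarithms, for every $p$ and for general concave moduli.

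| Samples under (1.1) | $\mathbb E\Vert G\Vert\le\varepsilon$ | $\mathbb E\Vert d\Vert\le\varepsilon$ |
|---|---|---|
| Scheme of [3] | $\varepsilon^{-4}$ | $\varepsilon^{-(4p-4)}$ |
| SGD rates of [11, 12], $p\le3$ | $\varepsilon^{-(4-2/(p-1))}$ | $\varepsilon^{-(4p-6)}$ |
| This paper, up to logarithms | $\varepsilon^{-(4-4/p)}$ | $\varepsilon^{-(2p-2)}$ |

Apart from $\varepsilon^{-4}$, the first two rows are our translations of the cited results. They use the consequence $\|\nabla V\|\ge\mu\|d\|^{p-1}$ of (1.1) and ignore the constraints. The second row also assumes unbiased gradients of $V$, and its stationarity entry uses SGD as a warm start for [3]. For $p=2$, the gain over that row lies in $\mu$: the equilibrium complexity scales as $\mu^{-2}$ instead of $\mu^{-4}$.

Section 2 collects properties of $V$. Section 3 presents the scheme, and Section 4 analyzes it. Section 5 proves the lower bounds.

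**Notation.** Norms are Euclidean, $\Pi$ denotes projection, $[u]_+=\max\{u,0\}$, and $\nabla_\nu$ is the gradient in $x^\nu$. Positive constants $c,C$ may change from line to line. They depend only on $N,\alpha$ and the parameters $L_0,L_1,D,\sigma$ below, and never on $n$.

## 2. Background and Preliminaries

### 2.1. Assumptions

**Assumption 2.1 (Player problems and samples).** For every $\nu$, the following hold.

(a) $\mathcal X^\nu$ is nonempty, compact, and convex, and $\mathcal X$ has diameter at most $D$.

(b) $\theta_\nu$ is convex in $x^\nu$ and differentiable near $\mathcal X$. On $\mathcal X$, its gradient is bounded by $L_0$ and is $L_1$-Lipschitz.

(c) For $x\in\mathcal X$, $\mathbb E\nabla\tilde\theta_\nu(x,\xi)=\nabla\theta_\nu(x)$ and $\mathbb E\|\nabla\tilde\theta_\nu(x,\xi)-\nabla\theta_\nu(x)\|^2\le\sigma^2$.

This assumption is in force throughout Sections 2–4.

### 2.2. The regularized NI function

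Set $L_y\triangleq\sqrt N(1+L_1/\alpha)$ and $\Lambda\triangleq(3NL_1+\alpha+1)(1+L_y)$. For $\tau\in\{0,1\}$, define
$$Z_\tau(x)\triangleq\nabla V(x)+\tau d(x),\qquad G(x)\triangleq2\Lambda\Big(x-\Pi_{\mathcal X}\big[x-\tfrac1{2\Lambda}\nabla V(x)\big]\Big).$$
Replacing $2\Lambda$ by another fixed parameter changes $\|G\|$ by at most a constant factor. The gradient formula in the next lemma is from [2].

**Lemma 2.2 (Properties of $V$).**

(a) The map $y$ is $L_y$-Lipschitz. With $m^\nu(x)\triangleq\nabla_\nu\theta_\nu(y^\nu(x),x^{-\nu})-\alpha d^\nu(x)$,
$$\nabla V(x)=\sum_\nu\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(y^\nu(x),x^{-\nu})\big]+m(x).\tag{2.1}$$
Both maps $Z_\tau$ are $\Lambda$-Lipschitz and bounded by $C$.

(b) $\langle\nabla V(x),d(x)\rangle\ge R(x)\ge-C\|d(x)\|^2$.

(c) $V(x)\ge\frac\alpha2\|d(x)\|^2$ and $V(y(x))\le C\|d(x)\|^2$.

*Proof.* The optimality condition for $y^\nu(x)$ is
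$$\langle m^\nu(x),z-y^\nu(x)\rangle\ge0\qquad\text{for all }z\in\mathcal X^\nu.\tag{2.2}$$

(a) Add (2.2) at $x$ and at $x'$, each tested at the other best response. Monotonicity of $\nabla_\nu\theta_\nu(\cdot,x^{-\nu})$ gives $\alpha\|y^\nu(x)-y^\nu(x')\|\le(L_1+\alpha)\|x-x'\|$. Danskin's theorem gives (2.1), and the remaining bounds follow term by term.

(b) Taking $z=x^\nu$ in (2.2) gives $\langle m,d\rangle\ge0$. Smoothness gives $|R|\le\sqrt NL_1\|d\|^2$.

(c) The first bound follows from $\alpha$-strong convexity of the best-response problems. For the second, write $y=y(x)$. Convexity and (2.2) yield
$$\theta_\nu(y)-\theta_\nu(z,y^{-\nu})\le\langle\nabla_\nu\theta_\nu(y)-m^\nu(x),y^\nu-z\rangle\le(L_1+\alpha)\|d(x)\|\,\|y^\nu-z\|.$$
Subtract $\frac\alpha2\|y^\nu-z\|^2$, maximize over $z$, and sum over $\nu$. ∎

**Definition 2.3 (Regularity profile).** Let $R_\tau\triangleq\tau R+\frac14\|G\|^2$. For $t\ge0$, set
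$$\varrho_\tau(t)\triangleq\max\{\|d(x)\|:x\in\mathcal X,\ R_\tau(x)\le t\|d(x)\|\},\qquad\varrho\triangleq\min\{\varrho_0,\varrho_1\}.$$

The sets in this definition are compact. They contain every equilibrium, and an equilibrium exists by Brouwer's theorem applied to $y$.

**Proposition 2.4 (Properties of the profile).**

(a) $\varrho\le D$.

(b) $\varrho(t)\to0$ as $t\downarrow0$ if and only if every stationary point of $V$ on $\mathcal X$ is an equilibrium.

(c) Under (1.1), $\varrho(t)\le(t/\mu)^{1/(p-1)}$.

(d) A regular game with semialgebraic costs $\theta_\nu$ and sets $\mathcal X^\nu$ satisfies (1.1) for some $p$ and $\mu$.

*Proof.* Parts (a) and (c) follow from the definition.

For (b), compactness gives $\varrho_\tau(t)\downarrow\varrho_\tau(0)$. If all stationary points are equilibria, then $\varrho_0(0)=0$. Conversely, a stationary $x$ has $G(x)=0$ and $R(x)\le\langle\nabla V(x),d(x)\rangle\le0$, so $\varrho(0)\ge\|d(x)\|$.

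For (d), use Łojasiewicz's inequality [15, Cor. 2.6.7]. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_2|^p\le C'|f_1|$ for some $p,C'$. Take $f_1=R$ and $f_2=\|d\|$. Since $d$ is bounded, we may arrange $p\ge2$ and $\mu\le1$. ∎

Following Davis and Drusvyatskiy [16], we measure progress by the Moreau envelope
$$U(x)\triangleq\min_{z\in\mathcal X}\{V(z)+\Lambda\|z-x\|^2\}.$$
Let $\hat x$ be the unique minimizer, and let $g\triangleq2\Lambda(x-\hat x)$.

**Lemma 2.5 (Properties of the envelope).** For $x\in\mathcal X$:

(a) $c\|d(x)\|\le\sqrt{U(x)}\le C\|d(x)\|$.

(b) $\|G(\hat x)\|\le\|g\|$ and $\langle g,Z_\tau(x)\rangle\ge\frac12\|g\|^2+\tau R(\hat x)$.

*Proof.* (a) For the upper bound, take $z=y(x)$ and use Lemma 2.2(c). For the lower bound, $\|d(x)\|\le\|d(\hat x)\|+(1+L_y)\|x-\hat x\|\le C\sqrt{U(x)}$.

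(b) Optimality of $\hat x$ means that $\langle\nabla V(\hat x)-g,z-\hat x\rangle\ge0$ for all $z\in\mathcal X$. Hence $\hat x=\Pi_{\mathcal X}[\hat x-(\nabla V(\hat x)-g)/(2\Lambda)]$, and nonexpansiveness gives the first claim. The choices $z=x$ and $z=y(\hat x)$ give
$$\langle g,\nabla V(\hat x)\rangle\ge\|g\|^2,\qquad\langle g,d(\hat x)\rangle\ge\langle\nabla V(\hat x),d(\hat x)\rangle\ge R(\hat x).$$
Finally, $\|Z_\tau(x)-Z_\tau(\hat x)\|\le\Lambda\|x-\hat x\|=\|g\|/2$. ∎

## 3. An Inexact Algorithm for Computing Equilibria

Fix a budget $B\ge2$ and set
$$J\triangleq\lceil\log_2B\rceil,\qquad\delta\triangleq\sqrt{J^3/B},\qquad\varrho_B\triangleq\varrho(\delta)+\delta.$$
Note that $B^{-1/2}\le\delta\le3$.

### 3.1. Inexact computation of the search directions

Given $x$ and $M\ge1$, each player starts from $z_1=x^\nu$ and performs
$$z_{i+1}=\Pi_{\mathcal X^\nu}\Big[z_i-\tfrac1{\alpha i}\big(\nabla_\nu\tilde\theta_\nu(z_i,x^{-\nu},\xi_i)+\alpha(z_i-x^\nu)\big)\Big],\qquad i=1,\dots,M.$$
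Set $y_M^\nu=z_{M+1}$ and $d_M=x-y_M$. To define $Z_{\tau,M}(x)$, replace $y(x)$ by $y_M$ in (2.1) and in $Z_\tau$, and replace each gradient by an average over $M$ fresh samples. This takes at most $3NM$ samples.

**Lemma 3.1.** $\mathbb E\|d_M-d(x)\|^2+\mathbb E\|Z_{\tau,M}(x)-Z_\tau(x)\|^2\le C/M$.

*Proof.* Let $a_i=\mathbb E\|z_i-y^\nu(x)\|^2$. The subproblem is $\alpha$-strongly convex and its sampled gradients have bounded second moments. Nonexpansiveness therefore gives $a_{i+1}\le(1-2/i)a_i+C/i^2$, and induction yields $a_{i+1}\le C/i$. Formula (2.1) is Lipschitz in $y$, and each fresh average has variance at most $\sigma^2/M$. ∎

We reduce the bias by multilevel randomization, as in [17, 18]. Draw $j\ge1$ with $\mathbb P(j=i)=2^{-i}$ and set
$$\hat Z_\tau(x)\triangleq Z_{\tau,1}(x)+\mathbf 1_{\{j\le J\}}\,2^j\big(Z_{\tau,2^j}(x)-Z_{\tau,2^{j-1}}(x)\big).$$
Stepsizes are set using the residual estimate $\hat r(x)\triangleq\|d_{\lceil B/J\rceil}\|+\delta$, which lies in $[\delta,D+3]$.

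**Lemma 3.2 (Moment properties).**

(a) $\hat Z_\tau(x)$ takes at most $CJ$ samples in expectation. Moreover, $\|\mathbb E\hat Z_\tau(x)-Z_\tau(x)\|\le C\delta$ and $\mathbb E\|\hat Z_\tau(x)\|^2\le CJ$.

(b) $\mathbb E\big|\hat r(x)-\|d(x)\|\big|\le C\delta$ and $\mathbb E\big[U(x)/\hat r(x)+\hat r(x)\big]\le C(\sqrt{U(x)}+\delta)$.

*Proof.* (a) The mean telescopes to $\mathbb EZ_{\tau,2^J}(x)$, and $2^{-J}\le\delta^2$. By Lemma 3.1, each level $i\le J$ contributes at most $2^{-i}\cdot4^i\cdot C2^{-i}=C$ to the second moment. It contributes at most $2^{-i}\cdot C2^i=C$ to the expected cost.

(b) The first claim follows from Lemma 3.1. Since $\hat r\ge\delta$, we have $\|d\|/\hat r\le1+\big|\hat r-\|d\|\big|/\delta$, so $\mathbb E[\|d\|/\hat r]\le C$. Now apply Lemma 2.5(a). ∎

### 3.2. Algorithm description

Let $K\triangleq\lceil AJ/\delta^2\rceil$, where the constant $A$ is fixed in Lemma 4.2. Every estimator uses fresh samples.

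> **Algorithm 1: Stage$(x_0,\tau)$**
> 1. Set $\gamma=\hat r(x_0)/\sqrt{JK}$.
> 2. For $k=0,\dots,K-1$, set $x_{k+1}=\Pi_{\mathcal X}[x_k-\gamma\hat Z_\tau(x_k)]$.
> 3. Return one of $x_0,\dots,x_{K-1}$, chosen uniformly.

> **Algorithm 2: Adaptive NI scheme**
> 1. For each $\tau\in\{0,1\}$, start anywhere in $\mathcal X$ and apply Stage$(\cdot,\tau)$ successively $J$ times. Call the result $x_{[\tau]}$.
> 2. Compute $\hat r(x_{[0]})$ and $\hat r(x_{[1]})$. Let $x_0$ be the point with the smaller value.
> 3. Compute a fresh $\hat r=\hat r(x_0)$. Set $K'=\lceil\hat r\sqrt B\rceil$ and $M'=\lceil\sqrt B/\hat r\rceil$.
> 4. For $k=0,\dots,K'$, set $x_{k+1}=\Pi_{\mathcal X}[x_k-\frac1{2\Lambda}Z_{0,M'}(x_k)]$.
> 5. Return $x_{\rm out}$, chosen uniformly from $x_1,\dots,x_{K'}$.

Step 4 is a constant-batch version of the scheme in [3].

## 4. Convergence and Rate Analysis

We first show that the iterates drift towards equilibrium until they reach the level set by the profile. No sign condition on $R$ is needed.

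**Lemma 4.1 (Drift).** There is a constant $C_0$ such that, with $\rho\triangleq C_0(\varrho_\tau(\delta)+\delta)$,
$$\sqrt{U(x)}\ge\rho\quad\Longrightarrow\quad\langle g,\mathbb E\hat Z_\tau(x)\rangle\ge c\,\delta\sqrt{U(x)}.$$

*Proof.* Lemmas 2.5(b) and 3.2(a), together with Young's inequality, give
$$\langle g,\mathbb E\hat Z_\tau(x)\rangle\ge\tfrac38\|g\|^2+\tau R(\hat x)-C\delta^2\ge\tfrac18\|g\|^2+R_\tau(\hat x)-C\delta^2.\tag{4.1}$$
Put $u=\sqrt{U(x)}$. By Lemma 2.5(a) and Lipschitz continuity of $d$, there is a constant $C_1$ with $u\le C_1(\|d(\hat x)\|+\|g\|)$. By hypothesis, both $\delta$ and $\varrho_\tau(\delta)$ are at most $u/C_0$.

Suppose first that $\|d(\hat x)\|>\varrho_\tau(\delta)$. Then $R_\tau(\hat x)>\delta\|d(\hat x)\|$. Since $\frac18\|g\|^2\ge\delta\|g\|-2\delta^2$, the right side of (4.1) is at least $\delta u(1/C_1-C/C_0)$.

Otherwise $\|d(\hat x)\|\le u/C_0$, so $\|g\|\ge u/(2C_1)$ provided $C_0\ge2C_1$. By Lemma 2.2(b), the right side of (4.1) is at least $u^2\big(1/(32C_1^2)-C/C_0^2\big)$.

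For large $C_0$, both bounds are at least $c\delta u$. ∎

**Lemma 4.2 (Contraction over one stage).** If the constant $A$ is large enough, the output $x'$ of Stage$(x_0,\tau)$ satisfies
$$\mathbb E\sqrt{U(x')}\le\tfrac12\sqrt{U(x_0)}+C(\varrho_\tau(\delta)+\delta).$$

*Proof.* Condition on $\hat r=\hat r(x_0)$, and consider one step from $x$ to $x^+$. Define
$$P=\big(\sqrt{V(\hat x)},\sqrt\Lambda(x-\hat x)\big),\qquad P'=\big(0,-\gamma\sqrt\Lambda\,\hat Z_\tau(x)\big).$$
Then $\|P\|^2=U(x)$, and by nonexpansiveness
$$U(x^+)\le V(\hat x)+\Lambda\|x^+-\hat x\|^2\le\|P+P'\|^2.$$
Let $\kappa=[1-\rho/\|P\|]_+$, with $\kappa=0$ if $P=0$. Since $\|(1-\kappa)P\|\le\rho$,
$$\big[\sqrt{U(x^+)}-\rho\big]_+^2\le\|\kappa P+P'\|^2=\big[\sqrt{U(x)}-\rho\big]_+^2-\gamma\kappa\langle g,\hat Z_\tau(x)\rangle+\Lambda\gamma^2\|\hat Z_\tau(x)\|^2 .$$
Lemma 4.1 gives $\kappa\langle g,\mathbb E\hat Z_\tau(x)\rangle\ge c\delta[\sqrt{U(x)}-\rho]_+$. Take expectations, apply Lemma 3.2(a), and sum over the $K$ steps:
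$$\mathbb E\Big[\big[\sqrt{U(x')}-\rho\big]_+\,\Big|\,\hat r\Big]\le\frac C\delta\Big(\frac{U(x_0)}{\gamma K}+\gamma J\Big)\le\frac C{\sqrt A}\Big(\frac{U(x_0)}{\hat r}+\hat r\Big).$$
Here $C$ does not depend on $A$. The claim follows from Lemma 3.2(b) by taking $A$ large. ∎

**Theorem 4.3 (Convergence rate).** Let Assumption 2.1 hold and let $\alpha>0$. Algorithm 2 uses at most $CB$ samples and projections in expectation, and
$$\mathbb E\|G(x_{\rm out})\|^2\le\frac{C\varrho_B}{\sqrt B},\qquad\mathbb E\|d(x_{\rm out})\|\le\sqrt{2/\alpha}\;\mathbb E\sqrt{V(x_{\rm out})}\le C\varrho_B .$$

*Proof.* We have $U\le C$ and $2^{-J}\le\delta$. Applying Lemma 4.2 $J$ times therefore gives $\mathbb E\sqrt{U(x_{[\tau]})}\le C(\varrho_\tau(\delta)+\delta)$. The selection in step 2 ensures that
$$\|d(x_0)\|\le\min_\tau\|d(x_{[\tau]})\|+\sum_\tau\big|\hat r(x_{[\tau]})-\|d(x_{[\tau]})\|\big|.$$
Lemmas 2.5(a) and 3.2(b) now yield
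$$\mathbb E\sqrt{U(x_0)}\le C\varrho_B.\tag{4.2}$$

Condition on $x_0$ and on $\hat r$ from step 3. Let $e_k=Z_{0,M'}(x_k)-\nabla V(x_k)$. For every $z\in\mathcal X$, the projection inequality and $\Lambda$-smoothness give
$$\langle\nabla V(x_k)+e_k,x_{k+1}-z\rangle\le\Lambda\big(\|z-x_k\|^2-\|z-x_{k+1}\|^2-\|x_{k+1}-x_k\|^2\big),$$
$$V(x_{k+1})\le V(z)+\langle\nabla V(x_k),x_{k+1}-z\rangle+\tfrac\Lambda2\big(\|x_{k+1}-x_k\|^2+\|z-x_k\|^2\big).$$
Combining these with Young's inequality, we obtain
$$V(x_{k+1})+\tfrac\Lambda2\|x_{k+1}-x_k\|^2\le V(z)+\tfrac{3\Lambda}2\|z-x_k\|^2+\tfrac1{4\Lambda}\|e_k\|^2.$$
Take $z=\hat x_0$ for $k=0$ and $z=x_k$ for $k\ge1$, and sum. We have $\mathbb E\|e_k\|^2\le C/M'$, $K'\le2\hat r\sqrt B$, and $\|G(x_k)\|\le2\Lambda\|x_{k+1}-x_k\|+\|e_k\|$. Hence, conditionally,
$$\mathbb EV(x_{\rm out})\le\tfrac32U(x_0)+CK'/M'\le C\big(U(x_0)+\hat r^2\big),$$
$$\mathbb E\|G(x_{\rm out})\|^2\le C\Big(\frac{U(x_0)}{K'}+\frac1{M'}\Big)\le\frac C{\sqrt B}\Big(\frac{U(x_0)}{\hat r}+\hat r\Big).$$
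The stated bounds follow from Jensen's inequality, (4.2), and Lemmas 3.2(b) and 2.2(c).

Each of the $2J$ stages has expected cost at most $C(KJ+B/J)$, for a total of at most $C(B+J^2)\le CB$. The remaining steps cost at most $C(B+K'M')\le CB$. ∎

**Corollary 4.4 (Sample complexity).** Algorithm 2 attains $\mathbb E\|G(x_{\rm out})\|\le\varepsilon$ with an expected number of samples that is

(i) $O(\varepsilon^{-4})$ for every game;

(ii) $o(\varepsilon^{-4})$ for every fixed game whose stationary points are all equilibria;

(iii) $\tilde O(\mu^{-2/p}\varepsilon^{-4+4/p})$ under (1.1).

Under (1.1), it attains $\mathbb E\|d(x_{\rm out})\|\le\varepsilon$ with $\tilde O(\mu^{-2}\varepsilon^{-2p+2})$ samples. The last two bounds hide constants depending on $p$.

*Proof.* By Proposition 2.4, the three cases give $\varrho_B\le C$, $\varrho_B\to0$, and $\varrho_B\le C(\delta/\mu)^{1/(p-1)}$, respectively. Substitute into Theorem 4.3. ∎

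By Proposition 2.4(d), every regular semialgebraic game has a stationarity exponent strictly below four.

**Remark 4.5.** Our projection count includes the inner loops. Counted in this way, the scheme of [3] also uses order $B$ projections. We do not claim its $O(\varepsilon^{-2})$ count of outer steps for Algorithm 1.

## 5. Lower Complexity Bounds

In each round, a *sampling method* chooses at most two points of $\mathcal X$, possibly at random and depending on the past. A fresh $\xi$ is then drawn. The method receives the values and gradients of all $\tilde\theta_\nu(\cdot,\xi)$ at those points. Eventually it outputs a point of $\mathcal X$. This model covers Algorithm 2 and the scheme of [3].

**Theorem 5.1 (Lower bound).** Fix $\alpha,\sigma>0$. There are absolute constants $L_0,L_1,D$, and constants $c,C_*>0$ depending only on $\alpha,\sigma$, with the following property. Let $\bar\varrho:[0,\infty)\to[0,1]$ be concave and nondecreasing, let $B\ge2$, and suppose that
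$$\bar r\triangleq\bar\varrho(B^{-1/2})\ge C_*B^{-1/2}.$$
For every sampling method using at most $B$ rounds in expectation, there is a regular two-player game satisfying Assumption 2.1 such that:

(i) $R(x)\le t\|d(x)\|$ implies $\|d(x)\|\le\bar\varrho(t)$ for all $t\ge0$, so in particular $\varrho\le\bar\varrho$;

(ii) with probability at least $1/2$, the output satisfies $\|d\|\ge c\bar r$ and $\|G\|^2\ge c\bar r/\sqrt B$.

If $\varrho\le\bar\varrho$, concavity gives $\varrho_B\le CJ^{3/2}\bar r$. Both bounds in Theorem 4.3 are therefore optimal on this class up to a factor $O(\log^{3/2}B)$.

For $\bar\varrho(t)=\min\{1,(t/\mu)^{1/(p-1)}\}$, property (i) implies (1.1). The hypothesis holds for all large $B$ if $p>2$, or if $p=2$ and $\mu\le1/C_*$. In these cases, the two complexities under (1.1) in Corollary 4.4 are optimal in both $\varepsilon$ and $\mu$, up to logarithms, for small $\varepsilon$. The choice $\bar\varrho\equiv1$ shows that the exponent four cannot be lowered uniformly over all regular games.

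The construction joins two components. A fixed-point problem keeps the residual large. A chain of coordinates, hidden by noise, makes that residual decrease slowly along best responses.

Let $\psi_{l,l'}$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,l]$ and $1$ on $[l',\infty)$. Call a map *tame* if it is smooth near its domain and, on that domain, the map and its first two derivatives are bounded in operator norm by absolute constants. Sums, products, and compositions of tame maps are tame. No constant below depends on the sizes $Q,T,I$.

### 5.1. A fixed-point component

The following map is a smooth variant of the path construction of Hirsch, Papadimitriou, and Vavasis [19]; see also [20, 21].

**Lemma 5.2.** For each $Q\ge2$, there is a tame self-map $\mathcal T$ of the unit ball of $\mathbb R^Q$ with these properties.

(a) If $v_Q^2<0.35$, then $\|\mathcal T(v)-v\|>0.01$.

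(b) If $|v_j|<0.1$ for all $j>i$, then near $v$ the map depends only on the first $i+2$ coordinates and is supported on them.

*Proof.* Let $e_j$ be the coordinate vectors. Define a smooth curve by $\Gamma(t)=e_1$ for $t\le1$, $\Gamma(t)=e_Q$ for $t\ge Q$, and
$$\Gamma(j+t)=\cos\big(\tfrac\pi2\psi_{0,1}(t)\big)e_j+\sin\big(\tfrac\pi2\psi_{0,1}(t)\big)e_{j+1},\qquad0\le t\le1,\ 1\le j<Q.$$
Put $\kappa_j=v_j^2+v_{j+1}^2$, $\kappa=\max_j\kappa_j$, and $a_j=\psi_{.25,.35}(v_j^2)$. Define
$$O_1=1-\prod_j\big(1-\psi_{.8,.85}(\kappa_j)\big),\qquad O_2=1-\prod_j\big(1-\psi_{.85,.9}(\kappa_j)\big),\qquad\iota=\frac{\sum_jja_j}{\sum_ja_j},$$
$$\mathcal T(v)=(1-O_1)e_1+O_1\,\Gamma(\iota+4O_2-2).$$
When $\kappa<0.8$, this is read as $\mathcal T=e_1$. The values of $\mathcal T$ lie in the unit ball.

If $\kappa_j\ge0.8$, the remaining coordinates have total squared mass at most $0.2$. Locally, each product then has at most three nontrivial factors, and $\iota=j+a_{j+1}/(a_j+a_{j+1})$ with denominator at least one. This proves tameness. It also shows that, when $\kappa\ge0.8$, some index $k$ has $v_k^2\ge0.4$ and $|\iota-k|\le1$.

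Under the hypothesis of (b), the factors with $j>i$ equal one and $a_j=0$ for $j>i$. Hence $\iota\le i$ wherever it is used, and (b) follows.

For (a), suppose $\|\mathcal T(v)-v\|\le0.01$. If $\mathcal T(v)$ is not on the curve, then $0<O_1<1$ and $O_2=0$. The argument of $\Gamma$ is then at most $k-1$. For $k\ge2$ this gives $\mathcal T_k(v)=0$, contradicting $v_k^2\ge0.4$. For $k=1$ it gives $\mathcal T(v)=e_1$, which is on the curve.

Thus $\mathcal T(v)$ is on the curve, so $\kappa\ge0.99^2$ and $O_1=O_2=1$. The argument of $\Gamma$ is now at least $k+1$, so $\mathcal T_k(v)=0$ unless $k=Q$. We conclude that $v_Q^2\ge0.4$. ∎

### 5.2. A chain component

We adapt the chains of [22, 13] to a product of balls. Let $T$ be a positive multiple of $32$, and set $\eta=T^{-1/2}$. Put
$$\psi=\psi_{.5,1},\qquad\phi(t)=2\int_{-\infty}^t\psi_{-2,-1}(1-\psi_{1,2}),\qquad\rho_0=2+8\max\psi'.$$
Then $0\le\phi\le8$ and $0\le\phi'\le2$. Also, $\phi'=2$ on $[-1,1]$ and $\phi\ge4$ on $[1,\infty)$.

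Let $\omega_1,\dots,\omega_T\in\mathbb R^I$ be unit vectors, and let $\mathcal U=\{u\in(\mathbb R^I)^T:\|u_i\|\le\rho_0\eta\text{ for all }i\}$. With $t_i=\langle\omega_i,u_i\rangle/\eta$ and $t_0=1$, define
$$\Phi_k(u)=\tfrac12\|u\|^2-\eta^2\sum_{i=1}^k\psi(t_{i-1})\phi(t_i)\quad(0\le k\le T),\qquad\Phi=\Phi_T.$$

**Lemma 5.3.** The following hold on $\mathcal U$.

(a) $\Phi_k\ge-8$ and $u-\nabla\Phi_k(u)\in\mathcal U$.

(b) $\Phi_k$ and $\|\nabla\Phi_k\|^2$ are tame. If $w_1\in\mathcal U-\mathcal U$, then $|\nabla^3\Phi_k[w_1,w_2,w_3]|\le C\|w_2\|\|w_3\|$.

(c) If $\Phi>-7/8$, then $\|\nabla\Phi\|>\eta/2$.

*Proof.* The $i$th block of $\nabla\Phi_k$ is $u_i-\eta g_i\omega_i$, where $g_i\in[0,\rho_0]$ is the derivative of the sum with respect to $t_i$. Together with $\phi\le8$, this gives (a).

The Hessian is block tridiagonal with bounded blocks. The third derivative couples only adjacent blocks and has entries $O(1/\eta)$. The blocks of $w_1$ have norm $O(\eta)$, so Cauchy–Schwarz gives the trilinear bound. Applying it with $w_1=\nabla\Phi_k$ shows that $\|\nabla\Phi_k\|^2$ is tame.

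For (c), suppose $\|\nabla\Phi\|\le\eta/2$. Then $t_i\ge g_i-\frac12\ge-\frac12$ for every $i$. If $t_{i-1}\ge1$ and $t_i\le1$, then $g_i\ge\phi'(t_i)=2$, a contradiction. By induction, $t_i>1$ for all $i\geq1$. Hence $g_i\le2$ and $\|u\|\le5/2$, which gives $\Phi\le25/8-4=-7/8$. ∎

### 5.3. A regular game

Let $\zeta_1,\dots,\zeta_Q,\omega_*\in\mathbb R^I$ be further unit vectors. Both players use the strategy set
$$\mathcal Y=\{x=(z,u,s)\in(\mathbb R^I)^Q\times\mathcal U\times\mathbb R^I:\ \|z\|\le1,\ \|s\|\le1\}.$$
This set does not depend on the unit vectors, and its diameter is bounded by an absolute constant. Put $v_j=\langle\zeta_j,z_j\rangle$, $\varsigma=\langle\omega_*,s\rangle$, and $\mathcal T^\zeta(z)=(\mathcal T_j(v)\zeta_j)_j$. Note that $\|\mathcal T^\zeta(z)-z\|\ge\|\mathcal T(v)-v\|$.

The variable $s$ leads to an equilibrium once either component is solved. Define
$$\ell=1-\big(1-\psi_{.25,.35}(v_Q^2)\big)\big(1-\psi_{.3,.5}(-\Phi)\big)\big(1-\psi_{.2,.3}(\varsigma)\big),$$
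$$\chi=1-\psi_{.4,.5}(\varsigma),\qquad q=\psi_{.6,.8}(-\Phi),\qquad H_0=14+\Phi-q(1+\varsigma)\ge4,$$
$$\mathcal E=\big(\chi(\mathcal T^\zeta(z)-z),\ -\chi\nabla\Phi,\ \ell\omega_*-s\big),\qquad H=\chi H_0+(1-\chi)\|\omega_*-s\|^2.$$
Let $\lambda=\sqrt H/\|\mathcal E\|$ for $\varsigma\le0.6$, and $\lambda=1$ otherwise. For a small absolute constant $\beta>0$, set
$$F=\beta\lambda\mathcal E,\qquad h=\|F\|^2.$$

**Lemma 5.4.** The functions $H$ and $\lambda$ are tame, and $h=\beta^2H$. For small $\beta$, the following hold on $\mathcal Y$, with $C$ independent of $\beta$.

(a) $x+F(x)\in\mathcal Y$ and $\|F\|+\|\nabla F\|\le C\beta$.

(b) If one of $w_1,w_2,w_3$ lies in $\mathcal Y-\mathcal Y$, then $|\langle w_1,\nabla^2F[w_2,w_3]\rangle|$ is at most $C\beta$ times the product of the other two norms.

(c) $\langle\nabla h,F\rangle\le-\beta h/(CT)$.

*Proof.* Both $H$ and $\|\mathcal E\|^2$ are tame by Lemmas 5.2 and 5.3.

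Suppose $\varsigma\le0.6$, so that $H\ge0.16$. If $\ell=1$, then $\|\mathcal E\|\ge0.4$. If $\ell<1$, then $\chi=1$ and $v_Q^2<0.35$, so $\|\mathcal E\|>0.01$. For $\varsigma\ge0.5$, we have $H=\|\mathcal E\|^2$. Thus $\lambda$ is tame and bounded away from zero, and $h=\beta^2H$.

By convexity, $x+\mathcal E(x)\in\mathcal Y$. This gives (a) once $\beta\lambda\le1$. The only term of $\nabla^2F$ not bounded by tameness is $-\beta\lambda\chi\nabla^3\Phi$, so Lemma 5.3(b) gives (b).

For (c), let a dot denote the derivative along $\mathcal E$. We have $\dot\Phi=-\chi\|\nabla\Phi\|^2$, hence $\dot q\ge0$. If $q>0$, then $\ell=1$ and $\dot\varsigma=1-\varsigma$. Therefore
$$\dot H_0\le-\chi\|\nabla\Phi\|^2-q(1-\varsigma).$$
If $\chi>0$, then $\varsigma<0.5$. By Lemma 5.3(c), either $\|\nabla\Phi\|^2\ge1/(4T)$ or $q=1$. It follows that $\chi\dot H_0\le-\chi^2/(4T)$ everywhere.

Where $\chi<1$ or $\dot\chi\ne0$, we have $\dot s=\omega_*-s$ and $\dot\chi\le0$. Since $H_0\ge4\ge\|\omega_*-s\|^2$,
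$$\dot H\le-\frac{\chi^2}{4T}-2(1-\chi)\|\omega_*-s\|^2.$$
If $\chi=0$, the right side equals $-2H$. If $\chi>0$, then $\|\omega_*-s\|\ge\frac12$, and the right side is at most $-1/(4T)$. In both cases $\dot H\le-H/(CT)$, and (c) follows. ∎

We encode $F$ by a symmetric variant of the imitation games used to embed fixed-point problems in games (see [23]). For $a,b\in\mathcal Y$ and $w=a-b$, let
$$\theta_1(a,b)=\tfrac12\|w-F(b)\|^2,\qquad\theta_2(a,b)=\tfrac12\|w+F(a)\|^2.\tag{5.1}$$

Call $x\in\mathcal Y$ *early* if $|v_Q|$, $|\varsigma|$, and all $|t_i|$ with $i\ge T/32$ are less than $0.1$. At an early point $\Phi\ge-1/4$. Nearby, we therefore have $\ell=q=0$, $\chi=1$, and $H=14+\Phi$.

**Lemma 5.5.** For a sufficiently small absolute $\beta$, the game (5.1) satisfies Assumption 2.1(a)–(b) with absolute constants, and $R\ge c\|d\|^2/T$ on $\mathcal Y^2$. If $a$ and $b$ are early, then $\|d(a,b)\|\ge c$ and $\|G(a,b)\|\ge c/\sqrt T$.

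*Proof.* Each cost is strongly convex in its own variable. Expanding $\theta_1=\frac12\|w\|^2-\langle F(b),w\rangle+\frac12h(b)$ and using Lemma 5.4 shows that it is tame. The same holds for $\theta_2$.

For $P=F$ or $P=(0,-\beta\nabla\Phi,0)$, put
$$f_P=(P(b)-w,\ P(a)+w).$$
Then $(a,b)+f_P\in\mathcal Y^2$. The unconstrained proximal best response is $(a,b)+f_F/(1+\alpha)$, which is therefore feasible. Consequently $m=0$, and
$$d=-\frac{f_F}{1+\alpha},\qquad R=\langle\nabla V,d\rangle,\qquad V=\frac W{2(1+\alpha)},$$
where
$$W=\|f_F\|^2=h(a)+h(b)+2\|w\|^2+2\langle w,F(a)-F(b)\rangle.$$
For small $\beta$, the difference $W-h(a)-h(b)$ lies between $\|w\|^2$ and $3\|w\|^2$.

Differentiate $W$ along $(\dot a,\dot b)=f_P$. Since $\|\dot w+2w\|\le C\beta\|w\|$, the derivative of $2\|w\|^2$ is at most $-(8-C\beta)\|w\|^2$. The derivative of $h(a)+h(b)$ is
$$\langle\nabla h(a),P(a)\rangle+\langle\nabla h(b),P(b)\rangle-\langle\nabla h(a)-\nabla h(b),P(a)-P(b)+w\rangle,$$
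and its last term is at most $C\beta\|w\|^2$ in absolute value. The derivative of $\langle w,F(a)-F(b)\rangle$ is
$$\langle\dot w,F(a)-F(b)\rangle+\langle w,\nabla F(a)\dot w\rangle+\langle w,(\nabla F(a)-\nabla F(b))\dot b\rangle.$$
This is at most $C\beta\|w\|^2$ by Lemma 5.4(a)–(b), because $\dot b\in\mathcal Y-\mathcal Y$. We now fix $\beta$ small enough that
$$\langle\nabla W,f_P\rangle\le\langle\nabla h(a),P(a)\rangle+\langle\nabla h(b),P(b)\rangle-\|w\|^2.\tag{5.2}$$
With $P=F$, Lemma 5.4(c) gives $\langle\nabla W,f_F\rangle\le-cW/T$. Hence $R\ge c\|d\|^2/T$.

Now let $a,b$ be early. Then $W\ge h(a)\ge4\beta^2$, so $\|d\|\ge c$. Take $P=(0,-\beta\nabla\Phi,0)$, and let
$$\Sigma^2=\|\nabla\Phi(a)\|^2+\|\nabla\Phi(b)\|^2+\|w\|^2\ge1/(4T).$$
By (5.2), $-\langle\nabla V,f_P\rangle\ge c\Sigma^2$. The formulas for $W$ and $f_P$ give $\|\nabla V\|+\|f_P\|\le C\Sigma$. Testing the projection inequality that defines $G$ at $(a,b)+f_P$ gives $\langle G-\nabla V,f_P+G/(2\Lambda)\rangle\le0$. Therefore
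$$c\Sigma^2\le-\langle\nabla V,f_P\rangle\le\|G\|\Big(\|f_P\|+\frac{\|\nabla V\|}{2\Lambda}\Big)\le C\Sigma\|G\|.\qquad∎$$

### 5.4. The sampled costs

As in [13], a Bernoulli variable hides the next link of the chain.

**Lemma 5.6.** There are smooth functions $\Delta_1,\Delta_2$ with $\|\nabla\Delta_\nu\|\le C\eta$ on $\mathcal Y^2$ that have the following property. Let $0\le S<T/32$ and $0\le i<Q$. Suppose that, at both $a$ and $b$, the quantities $|\varsigma|$, $|t_k|$ for $k>S$, and $|v_j|$ for $j>i$ are less than $0.1$. Then, near $(a,b)$:

(a) $\theta_\nu$ and $\Delta_\nu$ are given by formulas whose only unit vectors are $\zeta_j$ with $j\le i+2$ and $\omega_1,\dots,\omega_{S+1}$;

(b) $\theta_\nu-\Delta_\nu$ is given by such a formula without $\omega_{S+1}$.

*Proof.* Where $v_Q^2<0.35$ at both $a$ and $b$, define $\theta_\nu^k$ by (5.1) with $F$ replaced by
$$\beta\sqrt{14+\Phi_k}\ \frac{\mathcal E_k}{\|\mathcal E_k\|},\qquad\mathcal E_k=(\mathcal T^\zeta(z)-z,\ -\nabla\Phi_k,\ -s).$$
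Then
$$\theta_1^k=\tfrac12\|w\|^2+\tfrac{\beta^2}2A_1-\beta A_3\sqrt{A_1/A_2},$$
where $A_1=14+\Phi_k(b)\ge6$, $A_2=\|\mathcal E_k(b)\|^2\ge10^{-4}$, and $A_3=\langle\mathcal E_k(b),w\rangle$. These three functions are bounded and have bounded gradients.

The difference $\varphi=\Phi_{k+1}-\Phi_k$ involves at most two blocks. Its value, gradient, and Hessian are $O(\eta^2)$, $O(\eta)$, and $O(1)$. Passing from $k$ to $k+1$ changes $A_1,A_2,A_3$ by
$$\varphi,\qquad\langle\nabla\varphi,\nabla\Phi_k+\nabla\Phi_{k+1}\rangle,\qquad-\langle(0,\nabla\varphi,0),w\rangle.$$
The relevant blocks of $\nabla\Phi_k$, $\nabla\Phi_{k+1}$, and $w$ have norm $O(\eta)$. Each change is thus $O(\eta^2)$ and has gradient $O(\eta)$. By the chain rule and symmetry,
$$|\theta_\nu^{k+1}-\theta_\nu^k|\le C\eta^2,\qquad\|\nabla(\theta_\nu^{k+1}-\theta_\nu^k)\|\le C\eta.\tag{5.3}$$

Let $Y_k(x)=\psi_{.1,.2}(v_Q^2)^2+\sum_{j>k}\psi_{.1,.2}(t_j)^2$, and set
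$$\Omega_k=1-\psi_{0,1}\big(Y_k(a)+Y_k(b)\big),\qquad\Delta_\nu=\sum_{k=0}^{T-1}\Omega_k\,(\theta_\nu^{k+1}-\theta_\nu^k).$$
Each summand is extended by zero where $v_Q^2>0.2$ at $a$ or $b$. The $t_j$ depend on distinct blocks, so $\|\nabla Y_k\|\le C\sqrt{Y_k}/\eta$. Since $\nabla\Omega_k$ vanishes unless $Y_k(a)+Y_k(b)\le1$, this gives $\|\nabla\Omega_k\|\le C/\eta$.

A summand with $k\ge1$ vanishes locally unless $t_k\ge\frac12$ at $a$ or $b$. In that case, all $\Omega_{k'}$ with $k'<k$ vanish locally. So at most one summand is locally nonzero, and (5.3) gives $\|\nabla\Delta_\nu\|\le C\eta$.

Under the hypothesis of the lemma, we have locally $\theta_\nu=\theta_\nu^{S+1}$ and $\Omega_S=1$, and the summands with $k>S$ vanish. Thus
$$\theta_\nu-\Delta_\nu=\theta_\nu^S-\sum_{k<S}\Omega_k(\theta_\nu^{k+1}-\theta_\nu^k).$$
These $\Omega_k$ locally involve only $t_1,\dots,t_S$. Together with Lemma 5.2(b), this proves both claims. ∎

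*Proof of Theorem 5.1.* For $r\in(0,1]$ and $\xi\sim\mathrm{Bernoulli}(\pi_0)$, consider the game on $r\mathcal Y\times r\mathcal Y$ with sampled costs
$$\tilde\theta_\nu(x,\xi)=r^2\Big[\theta_\nu(x/r)+\Big(\frac\xi{\pi_0}-1\Big)\Delta_\nu(x/r)\Big].$$
The gradient variance is at most $C_3r^2(1-\pi_0)/(T\pi_0)$ for an absolute constant $C_3$. Assumption 2.1 therefore holds with
$$\pi_0=\min\{1,\ C_3r^2/(\sigma^2T)\}.$$
The rescaling multiplies $d$ and $G$ by $r$, and $R$ by $r^2$. By Lemma 5.5, there is a constant $C_2\ge1$ with
$$\|d\|\le C_2r,\qquad R\ge\|d\|^2/(C_2T).$$
In particular, the game is regular.

Set $C_*=32C_2$. Let $T$ be the largest multiple of $32$ not exceeding $\bar r\sqrt B/C_2$, so that $T\ge\bar r\sqrt B/(2C_2)$. Let $r=c_1\bar r$, where $c_1\le1/C_2$ is chosen below. If $R\le t\|d\|$, then
$$\|d\|\le\min\{C_2r,\ C_2Tt\}\le\bar r\min\{1,t\sqrt B\}\le\bar\varrho(t),$$
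by concavity and monotonicity of $\bar\varrho$. This proves (i).

For (ii), let $n_0=\lceil4B\rceil$ and $Q=2n_0+2$. Draw all $Q+T+1$ unit vectors independently and uniformly from the coordinate vectors of $\mathbb R^I$. By Markov's inequality, the method exceeds $n_0$ rounds with probability at most $1/4$. With $S_l=\xi_1+\dots+\xi_l$,
$$\mathbb P(S_{n_0}\ge T/32)\le32n_0\pi_0/T\le CBr^2/T^2\le Cc_1^2.$$
Choose $c_1$ so that this is at most $1/8$.

Condition on the method's random seed and on values $\xi_1,\dots,\xi_{n_0}$ with $S_{n_0}<T/32$. Treat the output as one further round. Before round $l\le n_0+1$, declare $\zeta_1,\dots,\zeta_{2l-2}$ and $\omega_1,\dots,\omega_{S_{l-1}}$ *revealed*. Call the round *lucky* if, at one of its points divided by $r$, some coordinate $v_j$, $t_k$, or $\varsigma$ belonging to an unrevealed vector has absolute value at least $0.1$.

By Lemma 5.6, the answer in a round that is not lucky is a fixed function of its points and of the vectors revealed before the next round. By induction, if no earlier round is lucky, the points of round $l$ equal a fixed function of the vectors revealed before it. The unrevealed vectors are independent of these.

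For a fixed block, at most $100\rho_0^2$ of the $I$ coordinate vectors give a coordinate of size at least $0.1$. A union bound over the first lucky round, the two points, the two players, and the blocks bounds the probability of any lucky round by
$$400\rho_0^2(n_0+1)(Q+T+1)/I.$$
This is at most $1/8$ for large $I$.

With probability at least $1/2$, the output divided by $r$ is therefore a pair of early points. By averaging, the same holds for some fixed choice of the unit vectors. At such an output, Lemma 5.5 gives
$$\|d\|\ge cr\ge c\bar r,\qquad\|G\|^2\ge cr^2/T\ge c\bar r/\sqrt B.\qquad∎$$

## 6. Concluding Remarks

The quantity $R$ that identifies stationary points of the NI function as equilibria also governs the cost of finding them. Using it sharpens the bound of [3] without further assumptions, adds a rate for the equilibrium residual, and yields the optimal exponent for every order of regularity. Our hard games have dimension growing with the budget, so faster rates may be possible in fixed dimension. We also leave open whether the logarithmic factors are necessary.
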